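# Limits of Phantom Gradients in Integer-Ordered Simulation Optimization: Minimax Optimality Gaps for Smooth Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

We consider unconstrained simulation-optimization (SO) problems whose objective can be simulated only at integer points. R-SPLINE searches along "phantom" gradients, formed from differences of integer-point values, and guarantees convergence to solutions that no unit step improves. We ask how much better any algorithm can do when the objective extends to an $L$-smooth, strongly convex function on $\mathbb R^d$ with condition number $\kappa\ge2$. Let the budget $n$ lie between a fixed polynomial (in $d$, $\kappa$, and the distance to the minimizer) and $e^{d/100}$. We prove that the best worst-case optimality gap attainable from $n$ exact evaluations has order $Ld\min\{\kappa,d/\ln n\}$. When $\kappa\to\infty$ and $\kappa\ln n=o(d)$, this gap is $(1+o(1))Ld\kappa/128$. In the same regime, the worst-case gap of a unit-step local minimum is $(1+o(1))Ld\kappa/8$, and neither R-SPLINE's line search nor any fixed neighborhood of subexponential size reduces it. In this regime, then, R-SPLINE's guarantee can be improved by a factor of sixteen and by no more. The factor is attained by a phantom gradient that, like R-SPLINE's, uses $d+1$ points.

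Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; G.3 [**Probability and Statistics**]: *Probabilistic algorithms*; I.6.1 [**Simulation and Modeling**]: Simulation Theory

General Terms: Algorithms, Theory

## 1. INTRODUCTION

We consider SO problems in which the decision variables are counts, so that the simulation oracle cannot be called between integer points. The objective $g$ may still be the restriction of a smooth function, but its gradient is unavailable, and no finite difference can use a step shorter than one.

Wang, Pasupathy, and Schmeiser [2013] designed R-SPLINE for this setting. It interpolates $g$ linearly on a simplex of $d+1$ integer points and searches along the gradient of the interpolant, called a *phantom gradient*. It then enumerates the neighborhood $N^1$ of unit steps. Their convergence theorem guarantees an $N^1$-local minimum. The line search is meant to do better than this guarantee, by following ridges that are not aligned with the axes. The authors also name larger neighborhoods and higher-order searches as possible sources of improvement.

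We determine how much these devices, or any others, can gain on smooth strongly convex objectives. This class is a natural test of gradient search. If noninteger points could be evaluated, gradient descent followed by rounding would have an optimality gap of at most about $Ld/8$, whatever the condition number. With integer points only, the gap must grow with the condition number until it reaches order $Ld^2/\ln n$. Table I summarizes the results.

**Table I. Worst-Case Optimality Gaps**

| Method | Gap | Source |
|---|---|---|
| Local minimum for a fixed neighborhood that contains $N^1$ and has $e^{o(d)}$ points | $(1+o(1))Ld\kappa/8$ | Theorem 6.1 |
| R-SPLINE after $e^{o(d)}$ oracle calls | at least $(1-o(1))Ld\kappa/8$ | Theorem 6.2 |
| Best algorithm, $\kappa=o(d/\ln n)$ | $(1+o(1))Ld\kappa/128$ | Theorem 3.1(i) |
| Best algorithm, $\kappa\ge d/\ln n$ | $\Theta(Ld^2/\ln n)$ | Theorem 3.1(ii) |

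Limits are taken as $d,\kappa\to\infty$. The last two rows require the budget ranges of Theorem 3.1.

### 1.1. Competing Results

COMPASS [Hong and Nelson 2006], like R-SPLINE, guarantees a local minimum. Lim [2012] and Zhang et al. [2023] obtain global guarantees for interpolation-based methods under multimodularity or $L^\natural$-convexity. Smooth convex functions need not have either property. Larson et al. [2021] minimize general convex functions exactly from integer evaluations, and report that certifying optimality is hard even in low dimension.

For accurate solution of convex integer problems, lower bounds exponential in the number of integer variables are known [Basu 2023; Kerger 2026]. They do not determine the accuracy that a smaller budget can reach on smooth objectives. Cheng et al. [2026] bound the number of random scenarios needed in stochastic integer optimization, including the smooth strongly convex case. The obstruction studied here remains when there is no sampling error.

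Two upper bounds follow from earlier work. The standard gradient bound for compass search [Kolda et al. 2003] shows that an $N^1$-local minimum has gap at most $Ld\kappa/8$. The method of Belloni et al. [2015] for approximately convex functions, applied to R-SPLINE's interpolant, gives gap $O(Ld^2)$ with polynomially many evaluations. We know of no earlier lower bound that matches either.

The closest lower bounds are those of Singer and Vondrák [2015] and Risteski and Li [2016] for approximately convex functions. We borrow from them the idea of hiding a random direction, and from the latter the use of a convex envelope. Their oracle may misreport values. Ours must report the exact values of a smooth strongly convex function, so the concealment has to come from the lattice.

### 1.2. Contributions

All results concern unconstrained smooth strongly convex objectives with $\kappa\ge2$.

(i) We prove a lower bound for every randomized algorithm that evaluates only integer points. It holds for exact evaluations, so larger sample sizes do not weaken it.

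(ii) We match the bound up to absolute constants for budgets from a fixed polynomial to $e^{d/100}$. When $1\ll\kappa\ll d/\ln n$, we also match its leading constant, $1/128$, using a new choice of simplex for the phantom gradient.

(iii) We construct convex quadratics on which fixed neighborhoods of subexponential size, and R-SPLINE with a subexponential budget, do asymptotically no better than the worst $N^1$-local minimum.

### 1.3. Organization

Section 2 defines the problem, and Section 3 states the main theorem. Section 4 proves the lower bound. Section 5 gives the two algorithms that match it. Section 6 contains the quadratic examples, and Section 7 concludes.

### 1.4. Notation and Terminology

We use the following conventions: (i) $\|\cdot\|$ is the Euclidean norm and $e_i$ is the $i$th unit vector; (ii) $\mathbf 1$ is the vector of ones and $\mathbf 1_S$ is the indicator vector of a set $S$ of coordinates; (iii) $\mathbb Y=\mathbb Z^d+\mathbf 1/2$ is the set of centers of the unit cubes; (iv) *unbiased rounding* of $w$ to $\mathbb Z^d$ or $\mathbb Y$ moves each coordinate independently to one of the two adjacent lattice values while preserving its mean, so that its mean squared error is at most $d/4$; (v) $f^*$ is the convex conjugate of a function $f$.

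We also use the following inequality of Hoeffding [1963]. If $b$ is uniform on $\{-1,1\}^d$ and $z\in\mathbb R^d$ is fixed, then

$$\Pr\{\langle b,z\rangle>\sqrt{2H}\,\|z\|\}\le e^{-H}\qquad\text{for all }H>0.\tag{1}$$

## 2. PROBLEM STATEMENT

Fix $0<\mu<L$, and write $\kappa=L/\mu$ and $\Lambda=L-\mu$. Let $\mathcal F$ be the class of differentiable $g:\mathbb R^d\to\mathbb R$ that satisfy

$$\frac\mu2\|y-x\|^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\frac L2\|y-x\|^2\quad\text{for all }x,y,\tag{2}$$

and whose minimizer $u^*$ over $\mathbb R^d$ satisfies $\|u^*\|\le R$. Condition (2) says that $g$ is $\mu$-strongly convex and that $\nabla g$ is $L$-Lipschitz. Throughout, we assume

$$\kappa\ge2\qquad\text{and}\qquad R\ge\kappa\sqrt d.$$

### 2.1. Optimality Gaps for the Integer-Ordered Context

The *gap* of $x\in\mathbb Z^d$ is $\operatorname{gap}(x)=g(x)-\min_{\mathbb Z^d}g$. An algorithm with budget $n$ knows $d,\mu,L,R$ and may randomize. It chooses at most $n$ integer points adaptively, observes $g$ exactly at each, and returns a point $X\in\mathbb Z^d$.

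*Definition 2.1.* The *minimax gap* is
$$\Gamma_n=\inf_{\text{algorithms}}\ \sup_{g\in\mathcal F}\ \mathrm E[\operatorname{gap}(X)].$$

As in Wang et al. [2013], a neighborhood is a set $N(0)\subseteq\mathbb Z^d$ that contains the origin. A point $x$ is an *$N$-local minimum* if $g(x+v)\ge g(x)$ for all $v\in N(0)$. The unit neighborhood is $N^1(0)=\{0,\pm e_1,\ldots,\pm e_d\}$.

### 2.2. Scope of the Bounds

An exact oracle is a simulation oracle with zero variance. Lower bounds on $\Gamma_n$ therefore apply to every SO algorithm that simulates at most $n$ distinct integer points, whatever its sample sizes. They also apply when noise with a known law is added, since an algorithm can generate such noise itself. Of our two upper bounds, Theorem 5.2 allows noise and Theorem 5.3 is stated for exact values.

## 3. OVERVIEW

Our main result is the following.

THEOREM 3.1. *Let $\kappa\ge2$ and $R\ge\kappa\sqrt d$.*

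*(i) If $n\ge1200R^4$, then*
$$1-\frac3\kappa-\frac{384\,\kappa\ln n}{d}\ \le\ \frac{\Gamma_n}{Ld\kappa/128}\ \le\ 1+\frac{64}\kappa .$$

*(ii) If $(10R)^{12}\le n\le e^{d/100}$, then*
$$2^{-13}\ \le\ \frac{\Gamma_n}{Ld\min\{\kappa,\ d/\ln n\}}\ \le\ 4 .$$

For example, if $\kappa=\sqrt d$, $R=d$, and $n=d^5$, then $\Gamma_n=(1+o(1))Ld\kappa/128$. Raising the budget to $\exp(d^{0.49})$ does not change this expression.

The constant has a simple origin. A periodic ripple can vanish at every integer, have slope $\Lambda/8$ at every integer, and stay within the curvature that (2) allows. Integer evaluations do not detect it. Placing a ripple of unknown sign in each coordinate conceals a gradient of length $\Lambda\sqrt d/8$. If this gradient points along a ridge of curvature $\mu$, descending the ridge gains
$$\frac{(\Lambda\sqrt d/8)^2}{2\mu}=\frac{\Lambda^2d}{128\mu}.$$

The lower bound must attach such a ridge without changing the value at any point that the algorithm is likely to visit, near or far. The upper bound must construct a phantom gradient whose bias is no larger than the ripple's slope.

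## 4. THE LOWER BOUND

### 4.1. A Ridge Hidden by the Lattice

In this section we use the shifted variable $y=x-\mathbf 1/2$, so that the points that can be evaluated form $\mathbb Y$. Let $r$ be the 1-periodic function with

$$r(t)=\tfrac18\,t\,(1-2|t|)\qquad\text{for }|t|\le\tfrac12 .$$

This is a scaled quadratic Euler spline [Schoenberg 1973]. Its derivative is $\frac12$-Lipschitz, and at every half-integer $r=0$ and $r'=-\frac18$. For $b\in\{-1,1\}^d$, define

$$\varphi_b(y)=\tfrac14\|y\|^2+\sum_{i=1}^d b_i\,r(y_i).$$

Each coordinate function has second derivative in $[0,1]$ almost everywhere. So $\varphi_b$ is convex with a 1-Lipschitz gradient. Moreover,

$$\varphi_b(z)=\tfrac14\|z\|^2,\qquad\nabla\varphi_b(z)=\tfrac12z-\tfrac18b\qquad\text{for all }z\in\mathbb Y.\tag{3}$$

Fix $H>0$ and an integer $j\ge1$. Put $\lambda=j-\frac12$, so that $\lambda b\in\mathbb Y$. We attach the ridge by taking the convex envelope of $\varphi_b$ and a paraboloid near $\lambda b$:

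$$q_b(y)=Hj^2-\tfrac18\langle b,y\rangle+\tfrac12\|y-\lambda b\|^2,\qquad \psi_b=\big(\max\{\varphi_b^*,q_b^*\}\big)^* .$$

Conjugation is a standard tool for smooth convex interpolation [Taylor et al. 2017]. Call $z\in\mathbb Y$ *typical* for $b$ if $\langle b,z\rangle\le\sqrt{2H}\,\|z\|$.

LEMMA 4.1. *The function $\psi_b$ is convex, has a 1-Lipschitz gradient, and satisfies $\psi_b\le q_b$. At every typical $z\in\mathbb Y$, its value and gradient are those in (3).*

PROOF. A closed convex function has a 1-Lipschitz gradient if and only if its conjugate is 1-strongly convex [Rockafellar and Wets 1998, Proposition 12.60]. Both $\varphi_b^*$ and $q_b^*$ are therefore 1-strongly convex. They are finite because $\varphi_b$ and $q_b$ grow quadratically. Their maximum is again finite and 1-strongly convex, so $\psi_b$ is convex with a 1-Lipschitz gradient.

Conjugation reverses inequalities. Hence $\psi_b\le\min\{\varphi_b,q_b\}$, and every affine function below both $\varphi_b$ and $q_b$ lies below $\psi_b$.

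By (3), the tangent plane of $\varphi_b$ at $z\in\mathbb Y$ is
$$\ell_z(y)=-\tfrac14\|z\|^2+\tfrac12\langle z,y\rangle-\tfrac18\langle b,y\rangle+\tfrac18\langle b,z\rangle .$$
The difference $q_b-\ell_z$ is smallest at $y=\lambda b+z/2$, where it equals
$$Hj^2+\tfrac18\|z\|^2-\big(\tfrac j2-\tfrac18\big)\langle b,z\rangle .$$
If $z$ is typical, this is at least
$$Hj^2+\tfrac18\|z\|^2-\tfrac j2\sqrt{2H}\,\|z\|=\Big(j\sqrt H-\frac{\|z\|}{\sqrt8}\Big)^2\ge0 .$$
Thus $\ell_z\le\psi_b\le\varphi_b$. The two outer functions have the same value and gradient at $z$, so $\psi_b$ shares them. □

### 4.2. Consequences for Arbitrary Algorithms

THEOREM 4.2. *Let $n,j\ge1$ be integers, let $0<\delta<1$, and set $H=\ln((n+1)/\delta)$. For every algorithm with budget $n$, there is a $g\in\mathcal F$ such that, with probability at least $1-\delta$,*

$$\operatorname{gap}(X)\ \ge\ D_j:=\frac{\Lambda dj}8-\frac{\mu d\,j(j-1)}2-\Lambda Hj^2 .$$

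PROOF. With $y=x-\mathbf 1/2$, define
$$g_b(x)=\frac\mu2\|y\|^2+\Lambda\psi_b(y),\qquad g_0(x)=\Big(\frac\mu2+\frac\Lambda4\Big)\|y\|^2 .$$
Clearly $g_0\in\mathcal F$. By Lemma 4.1, $g_b$ satisfies (2) and equals $g_0$ at typical points.

We next locate the minimizer of $g_b$. The point $y=-b/2$ is typical. The gradient of $g_b$ there is $-(\mu/2+3\Lambda/8)b$, whose norm is at most $L\sqrt d/2$. By strong convexity, the minimizer is within $\kappa\sqrt d/2$ of the corresponding point $x\in\{0,1\}^d$. Its norm is therefore at most $(\kappa/2+1)\sqrt d\le R$, and $g_b\in\mathcal F$.

Draw $b$ uniformly, independently of the algorithm's random numbers, and run the algorithm on $g_0$. The evaluated points and the returned point number at most $n+1$ and are independent of $b$. By (1), all of them are typical with probability at least $1-\delta$. On that event, induction over the evaluations shows that the run on $g_b$ is identical. Every point of $\mathbb Y$ has squared norm at least $d/4$, so the returned point satisfies
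$$g_b(X)=g_0(X)\ge\frac{\mu d}8+\frac{\Lambda d}{16}.$$

On the other hand, evaluating at $y=\lambda b$ and using $\psi_b\le q_b$ gives
$$\min_{\mathbb Z^d}g_b\le\frac{\mu\lambda^2d}2+\Lambda\Big(Hj^2-\frac{\lambda d}8\Big).$$
Since $\lambda+\frac12=j$ and $\lambda^2-\frac14=j(j-1)$, the difference of these two bounds is $D_j$. Averaging over $b$ yields a fixed $b$ for which the conclusion holds with probability at least $1-\delta$. □

The integer $j$ sets the length of the ridge. Strong convexity limits its useful length to order $\kappa$, and the risk of detection limits it to order $d/\ln n$.

COROLLARY 4.3. *The lower bound in Theorem 3.1(i) holds for all $n\ge\kappa$. The lower bound in Theorem 3.1(ii) holds for $3\le n\le e^{d/100}$.*

PROOF. Gaps are nonnegative, so $\Gamma_n\ge(1-\delta)\max\{D_j,0\}$.

For (i), take $\delta=1/n$, so that $H\le3\ln n$. Let $t=(\kappa-1)/8$ and $j=\lceil t\rceil\le\kappa$. Since $\Lambda=8\mu t$ and $(j-t)^2\le j$,
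$$D_j=\frac{\mu d}2\big(t^2-(j-t)^2+j\big)-\Lambda Hj^2\ \ge\ \frac{Ld\kappa}{128}\Big(1-\frac2\kappa-\frac{384\,\kappa\ln n}d\Big).$$
The factor $1-1/n$ lowers the expression in parentheses by at most $1/n\le1/\kappa$.

For (ii), take $\delta=\frac12$, so that $H\le2\ln n\le d/32$. Let
$$j=\Big\lfloor\min\Big\{\frac d{32H},\ 1+\frac{\kappa-1}{16}\Big\}\Big\rfloor\ge1 .$$
Each negative term of $D_j$ is at most $\Lambda dj/32$ in magnitude, so $D_j\ge\Lambda dj/16\ge Ldj/32$. The floor loses at most a factor of two, so $j\ge\min\{\kappa,d/\ln n\}/128$. Multiplying by $1-\delta=\frac12$ gives the claim. □

## 5. SEARCHES THAT ATTAIN THE BOUND

### 5.1. The Corner-Simplex Gradient

R-SPLINE takes differences along a monotone path between opposite vertices of a cube. We instead choose a random vertex of the cube and take differences along the $d$ edges that meet there. Each difference is then compared with the average of the derivatives at the two ends of its edge, and the bias is the error of the trapezoidal rule.

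**ALGORITHM 1: Corner-Simplex Search**

**Require:** radius $R$; iteration count $K$; step size $\alpha$
**Ensure:** solution $X\in\mathbb Z^d$

1. Set $w_1=0$.
2. For $k=1,\ldots,K$:
   - (a) Obtain $Y$ by unbiased rounding of $w_k$ to $\mathbb Y$. {choose a cube}
   - (b) Draw $\varepsilon$ uniformly from $\{-1,1\}^d$ and set $Z=Y+\varepsilon/2$. {choose a vertex}
   - (c) Set $\gamma_i=\varepsilon_i\big(g(Z)-g(Z-\varepsilon_ie_i)\big)$ for $i=1,\ldots,d$. {$d+1$ evaluations}
   - (d) Let $w_{k+1}$ be the projection of $w_k-\alpha\gamma$ onto the ball $\{\|w\|\le R\}$.
3. Return an unbiased rounding $X$ of $K^{-1}\sum_{k\le K}w_k$ to $\mathbb Z^d$.

LEMMA 5.1. *Let $g\in\mathcal F$, and let $\gamma$ be generated from a point $w$ by Steps 2(a)–(c). For every $u\in\mathbb R^d$,*
$$g(w)-g(u)\le\langle\mathrm E\gamma,\ w-u\rangle+\frac{\Lambda^2d}{128\mu}+\frac{\Lambda d}4 .$$
*If $\|w\|\le R$, then $\mathrm E\|\gamma\|^2\le(3LR)^2$.*

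PROOF. Condition on $Y$ and on all signs except $\varepsilon_i$. Then $Z$ is equally likely to be either end of a fixed edge in direction $e_i$. Let $f(t)$, $0\le t\le1$, be the restriction of $g$ to this edge. For either sign, $\gamma_i=f(1)-f(0)$. The conditional mean of $\partial_ig(Z)$ is $(f'(0)+f'(1))/2$. Integration by parts gives
$$f(1)-f(0)-\frac{f'(0)+f'(1)}2=\int_0^1\Big(\frac12-t\Big)\Big(f''(t)-\frac{L+\mu}2\Big)\,dt .$$
Since $\mu\le f''\le L$ almost everywhere, the right side is at most $\Lambda/8$ in magnitude. Writing $G=\mathrm E\nabla g(Z)$, we obtain
$$\|G-\mathrm E\gamma\|\le\Lambda\sqrt d/8.\tag{4}$$

Next, $\mathrm EZ=w$ and $\mathrm E\|Z-w\|^2\le d/2$. Expanding about $Z$ with (2) gives
$$g(w)-g(u)\le\langle\nabla g(Z),w-u\rangle+\frac L2\|w-Z\|^2-\frac\mu2\|u-Z\|^2 .$$
Taking expectations,
$$g(w)-g(u)\le\langle G,w-u\rangle-\frac\mu2\|w-u\|^2+\frac{\Lambda d}4 .$$
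By (4),
$$\langle G-\mathrm E\gamma,w-u\rangle-\frac\mu2\|w-u\|^2\le\frac{\|G-\mathrm E\gamma\|^2}{2\mu}\le\frac{\Lambda^2d}{128\mu},$$
which proves the first assertion.

For the second, $|\gamma_i-\partial_ig(Z)|\le L/2$ and $\|\nabla g(Z)\|\le L\|Z-u^*\|$. Since $\sqrt d\le R/2$,
$$(\mathrm E\|\gamma\|^2)^{1/2}\le L\big(2R+\sqrt{d/2}+\sqrt d/2\big)\le3LR.\qquad\square$$

Now allow Step 2(c) to use noisy observations. Given the earlier iterations and the points chosen in the current one, suppose that each observation is unbiased and has variance at most $\sigma^2$. Common random numbers may be used within an iteration. The remaining argument is the usual one for averaged stochastic approximation [Nemirovski et al. 2009].

THEOREM 5.2. *Let $B=3LR+2\sigma\sqrt d$, $K=\lceil(8RB/(Ld))^2\rceil$, and $\alpha=R/(B\sqrt K)$. For every $g\in\mathcal F$, Algorithm 1 makes $(d+1)K$ oracle calls and satisfies*
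$$\mathrm E[\operatorname{gap}(X)]\le\frac{\Lambda^2d}{128\mu}+\frac{Ld}2 .$$
*If $\sigma=0$, the number of calls is at most $1200R^4$.*

PROOF. Let $\gamma^{(k)}$ be the phantom gradient in iteration $k$. Noise does not change its conditional mean, and Minkowski's inequality gives $\mathrm E\|\gamma^{(k)}\|^2\le B^2$. Since $\|u^*\|\le R$,
$$\|w_{k+1}-u^*\|^2\le\|w_k-u^*\|^2-2\alpha\langle\gamma^{(k)},w_k-u^*\rangle+\alpha^2\|\gamma^{(k)}\|^2 .$$
Summing over $k$ gives
$$\frac1K\sum_{k=1}^K\mathrm E\langle\gamma^{(k)},w_k-u^*\rangle\le\frac{RB}{\sqrt K}\le\frac{Ld}8 .$$
By Lemma 5.1 and convexity, the expected value of $g$ at the average iterate exceeds $g(u^*)$ by at most $\Lambda^2d/(128\mu)+\Lambda d/4+Ld/8$. By (2), the final rounding adds at most $Ld/8$. When $\sigma=0$, we have $K\le577R^4/d^2$, which gives the bound on calls. □

### 5.2. Metropolis Search on the Piecewise-Linear Interpolant

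For very large $\kappa$, a random walk on R-SPLINE's own interpolant $\bar g$ does better. The approach is that of Applegate and Kannan [1991] and Belloni et al. [2015]. We include a proof to obtain the dependence on $\ln n$.

The value $\bar g(x)$ is a convex combination of the values of $g$ at $d+1$ vertices of the unit cube containing $x$. The same combination of the vertices equals $x$. Its mean squared distance from $x$ is at most $d/4$, so (2) gives

$$g\le\bar g\le g+Ld/8.\tag{5}$$

We use the following consequence of Andrieu et al. [2024, Theorem 1]. Let $U$ be twice continuously differentiable, $\mu_U$-strongly convex, and $L_U$-smooth. Then the random-walk Metropolis chain for the density proportional to $e^{-U}$, with centered Gaussian increments of covariance $I/(2L_Ud)$, has spectral gap at least $3\cdot10^{-5}\mu_U/(L_Ud)$.

THEOREM 5.3. *For $1\le\beta\le d$, there is an algorithm with budget $10^6R^6e^{2\beta}$ that satisfies $\mathrm E[\operatorname{gap}(X)]\le Ld^2/\beta$ for every $g\in\mathcal F$.*

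PROOF. Set $T=Ld/(8\beta)$ and $\theta=3\cdot10^{-5}e^{-2\beta}/(\kappa d)$. Let $\nu$ be the density proportional to $e^{-\bar g/T}$. Start from the centered Gaussian law $\rho_0$ with covariance $TI/(2L)$. Run $t=\lceil10R^2/\theta\rceil$ steps of the Metropolis chain for $\nu$, with increments of covariance $TI/(2Ld)$, holding with probability $\frac12$ at each step. Let $W$ be the final point and $\rho_t$ its law. Return the best vertex $X$ of the simplex containing $W$, so that $g(X)\le\bar g(W)$. The number of evaluations is at most $(d+1)(t+1)\le10^6R^6e^{2\beta}$.

We first bound the spectral gap. Let $\tilde g(x)=\mathrm Eg(x+\xi/2)$, with $\xi$ standard normal. This function is infinitely differentiable and satisfies (2), and $g\le\tilde g\le g+Ld/8$. By (5), $|\bar g-\tilde g|\le\beta T$.

For an unnormalized density $\varpi$ and a symmetric proposal density $Q$, the right spectral gap of the Metropolis chain is
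$$\inf_f\ \frac{\frac12\iint(f(x)-f(y))^2\min\{\varpi(x),\varpi(y)\}\,Q(x,y)\,dx\,dy}{\min_{a\in\mathbb R}\int(f-a)^2\,\varpi\,dx}.$$
Replacing $\varpi=e^{-\tilde g/T}$ by $e^{-\bar g/T}$ changes the numerator and the denominator each by a factor of at most $e^\beta$. The cited theorem, applied to $U=\tilde g/T$, therefore shows that the gap for $\nu$ is at least $\theta$. With holding, the spectrum on mean-zero functions lies in $[0,1-\theta/2]$. Hence
$$\chi^2(\rho_t\|\nu)\le e^{-\theta t}\chi^2(\rho_0\|\nu).$$

Let $v^*=g(u^*)$. From (2) and (5),
$$\int e^{-(\bar g-v^*)/T}dx\le(2\pi T/\mu)^{d/2},\qquad\bar g(x)-v^*\le\beta T+L\|x\|^2+LR^2 .$$
It follows that
$$\chi^2(\rho_0\|\nu)\le\sup\frac{\rho_0}\nu\le(2\kappa)^{d/2}e^{\beta+8\beta R^2/d}\le e^{10R^2}.$$
Thus $\chi^2(\rho_t\|\nu)\le1$, and the relative entropy of $\rho_t$ with respect to $\nu$ is at most $\ln2$.

Finally, convexity gives $g(u^*+u/2)-v^*\le(g(u^*+u)-v^*)/2$. Using (5) and a change of variables,
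$$\mathrm E_\nu\,e^{(\bar g-v^*)/(2T)}\le e^\beta\,\frac{\int e^{-(g-v^*)/(2T)}dx}{\int e^{-(g-v^*)/T}dx}\le e^\beta2^d .$$
The variational inequality for relative entropy now yields
$$\mathrm E\,\bar g(W)-v^*\le2T\big(\ln2+\beta+d\ln2\big)\le Ld^2/\beta.\qquad\square$$

PROOF OF THEOREM 3.1. The lower bounds are Corollary 4.3. Theorem 5.2 gives $\Gamma_n\le Ld\kappa/128+Ld/2$ for $n\ge1200R^4$, which is the upper bound in (i). For (ii), also apply Theorem 5.3 with $\beta=(\ln n)/4$. Its budget $10^6R^6\sqrt n$ is at most $n$, so $\Gamma_n\le4Ld^2/\ln n$. The smaller of the two upper bounds gives (ii). □

## 6. TWO QUADRATIC EXAMPLES

We now compare the minimax gap with the gaps left by neighborhood enumeration and by R-SPLINE.

### 6.1. Fixed Neighborhoods

THEOREM 6.1. *Let $N(0)$ contain $N^1(0)$ and have $M$ points, and suppose that $\eta=2\ln(2M)/d\le1$. For every $g\in\mathcal F$, every $N$-local minimum has gap at most $Ld\kappa/8$. For some quadratic $g\in\mathcal F$, the origin is an $N$-local minimum with gap at least*
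$$\big((1-\eta)^2-\kappa^{-2}\big)\frac{Ld\kappa}8 .$$

PROOF. At an $N^1$-local minimum, $0\le g(x\pm e_i)-g(x)\le\pm\partial_ig(x)+L/2$. So $\|\nabla g(x)\|^2\le dL^2/4$, and the gap is at most $\|\nabla g(x)\|^2/(2\mu)\le Ld\kappa/8$.

For the example, apply (1) to $\pm v$ for each of the $M-1$ nonzero $v\in N(0)$. This shows that some $b\in\{-1,1\}^d$ satisfies $\langle b,v\rangle^2\le\eta d\|v\|^2$ for all $v\in N(0)$. Put $s=(1-\eta)L$ and
$$2g(x)=L\|x\|^2-\frac\Lambda d\langle b,x\rangle^2-s\langle b,x\rangle .$$
The Hessian has eigenvalues $\mu$ and $L$, and the minimizer is $sb/(2\mu)$. So $g\in\mathcal F$.

For integer $v$, we have $\langle b,v\rangle\le\sum_i|v_i|\le\|v\|^2$. Hence $2g(v)\ge(L-\eta\Lambda-s)\|v\|^2\ge0$ on $N(0)$, and the origin is an $N$-local minimum. For the integer $j$ nearest to $s/(2\mu)$,
$$g(jb)=\frac d2(\mu j^2-sj)\le-\frac d8\Big(\frac{s^2}\mu-\mu\Big).\tag{6}$$
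This gives the stated gap. □

### 6.2. R-SPLINE

R-SPLINE's trial points depend on the observed values, so Theorem 6.1 does not cover them. We use the algorithm as listed in Wang et al. [2013, Algorithms 1–4], with an exact oracle.

A line search from the incumbent $0$ draws $\zeta$ uniformly from a small cube $[-\rho,\rho]^d$, $\rho\le\frac12$. It evaluates the vertices of the simplex containing $\zeta$, which are
$$\mathbf 1_{\{i:\ \zeta_i\ge t\}}\quad\text{and}\quad-\mathbf 1_{\{i:\ \zeta_i\le-t\}},\qquad t>0.$$
The differences between consecutive vertices form the phantom gradient $\gamma$. The search then tries the integer points nearest to $-2^l\gamma/\|\gamma\|$ for $l=1,2,\ldots$. It stops at a trial point that is worse than the incumbent. The incumbent can move only to a better vertex, trial point, or $N^1$-neighbor.

The next example adds a few coordinates that dominate $\gamma$ but offer no improvement.

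THEOREM 6.2. *Let $0<\eta\le10^{-6}$ and $d\ge6/\eta$. There is a quadratic $g\in\mathcal F$ with*
$$\operatorname{gap}(0)\ge(1-5\eta-\kappa^{-2})\frac{Ld\kappa}8$$
*such that R-SPLINE, started at the origin, stays there during its first $n$ oracle calls with probability at least $1-2dn\,e^{-\eta^2d/64}$.*

PROOF. Split the coordinates into a set $I$ of even size $p$ and a set $J$ of size $m$, with $\eta p/2\le m\le\eta p$. This is possible because $d\ge6/\eta$. Let $b$ vanish on $J$ and have equally many entries $1$ and $-1$ on $I$. Let
$$a=\frac{\mathbf 1_I}{\sqrt{2p}}+\frac{\mathbf 1_J}{\sqrt{2m}},$$
a unit vector orthogonal to $b$. With $s=(1-2\eta)L$, define
$$2g(x)=L\|x\|^2-\frac\Lambda p\langle b,x\rangle^2-\frac\Lambda2\langle a,x\rangle^2-s\langle b,x\rangle .$$
The Hessian has eigenvalues $\mu$, $L-\Lambda/2$, and $L$, and the minimizer is $sb/(2\mu)$. So $g\in\mathcal F$. Inequality (6) holds with $p$ in place of $d$. Since $p\ge(1-\eta)d$, the bound on $\operatorname{gap}(0)$ follows.

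*Points worse than the origin.* Write $x_I$ and $x_J$ for the two blocks of $x$. Since $\langle a,x\rangle^2\le\langle\mathbf 1_I,x\rangle^2/p+\|x_J\|^2$,
$$\frac{2g(x)}L\ge\frac{\|x_J\|^2}2+\|x_I\|^2-\frac{\langle b,x\rangle^2}p-\frac{\langle\mathbf 1_I,x\rangle^2}{2p}-(1-2\eta)|\langle b,x\rangle| .$$
Let $x\ne0$, and when $x=\pm\mathbf 1_S$, let $k=|S\cap I|$. Then $g(x)>0$ in each of three cases.

- (a) The point $x$ is supported on $J$.
- (b) We have $x=\pm\mathbf 1_S$ and $1\le k\le\eta p$. The right side is then at least $k\eta/2$.
- (c) We have $x=\pm\mathbf 1_S$, $k>\eta p$, and $|\langle b,x\rangle|\le\eta p/4$. The right side is then at least $k(1-\frac1{16}-\frac12-\frac14)$.

Since $\eta p\ge m\ge1$, cases (a) and (b) cover all $N^1$-neighbors.

*A typical simplex.* Call a line search *regular* if all of the following hold:

1. Every vertex $u$ satisfies $|\langle b,u\rangle|\le\eta p/4$.
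2. Some $j\in J$ has $0<\zeta_j<\rho/2$.
3. At least $p/8$ indices $i\in I$ have $\zeta_i>\rho/2$.

The vector $\zeta$ orders $I$ uniformly at random. The entries of $b$ sum to zero, so each $|\langle b,u\rangle|$ is the magnitude of an initial partial sum of $b$ in this order. By Hoeffding's inequality for sampling without replacement, the first condition fails with probability at most $2pe^{-\eta^2p/32}$. The second fails with probability $(3/4)^m\le e^{-\eta p/8}$. The third fails with probability at most $e^{-p/32}$. The total is at most $2de^{-\eta^2d/64}$.

*A regular line search makes no progress.* By (a)–(c), every nonzero vertex is worse than the origin. Take $j$ from the second condition, and let $u=\mathbf 1_{\{i:\ \zeta_i>\zeta_j\}}$. The third condition gives $a_j\langle a,u\rangle\ge\sqrt{p/m}/16\ge62.5$. Since $\Lambda\ge L/2$,
$$\gamma_j=g(u+e_j)-g(u)=\frac L2-\frac\Lambda4\big(2a_j\langle a,u\rangle+a_j^2\big)\le-15L .$$

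For $i\in I$, we have $\gamma_i=\partial_ig(y)$ at the midpoint $y$ of an edge, where $y\in[-1,1]^d$ and $|y_i|=\frac12$. Since $|\langle b,y\rangle|\le p$ and $|a_i\langle a,y\rangle|\le1$,
$$|\gamma_i|\le\frac L2+L+\frac L2+\frac L2\le\frac{\|\gamma\|_\infty}6 .$$

Let $l$ index the first nonzero trial point. Then $2^l\|\gamma\|_\infty/\|\gamma\|\le2$. This is immediate if $l=1$, and otherwise it follows because the preceding trial point rounded to zero. So every coordinate in $I$ has magnitude at most $\frac13$ before rounding, and rounds to zero. By (a), the trial point is worse than the origin, and the line search ends.

At most $n$ line searches begin within $n$ oracle calls. A union bound completes the proof. □

Suppose that $d,\kappa\to\infty$ and $\ln n=o(d)$. Letting $\eta\to0$ slowly in Theorem 6.2 shows that R-SPLINE's worst-case expected gap is at least $(1-o(1))Ld\kappa/8$. Combining this with Theorems 3.1(i) and 6.1 gives the factor of sixteen.

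COROLLARY 6.3. *Let $\kappa\to\infty$, $n\ge1200R^4$, and $\kappa\ln n=o(d)$. Over $\mathcal F$, the worst-case gap of an $N^1$-local minimum is $(16+o(1))\Gamma_n$. The worst-case expected gap of R-SPLINE after $n$ oracle calls is at least $(16-o(1))\Gamma_n$, and that of Algorithm 1 is $(1+o(1))\Gamma_n$.*

## 7. SUMMARY AND CONCLUDING REMARKS

We have determined how well a smooth strongly convex function can be minimized from integer evaluations, for budgets from a fixed polynomial to $e^{d/100}$. The minimax gap has order $Ld\min\{\kappa,d/\ln n\}$. When $1\ll\kappa\ll d/\ln n$, no line search, interpolation, or neighborhood rule improves on the $N^1$ guarantee by more than a factor of sixteen asymptotically. Algorithm 1 attains that factor.

We close with three remarks on the reach of these results.

(i) The results are worst-case and become informative only in high dimension. They do not conflict with R-SPLINE's reported performance on problems with at most twenty variables.

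(ii) The objective in Theorem 4.2 has curvature that varies on the scale of the lattice. Some such feature is necessary, because a quadratic can be recovered from $O(d^2)$ exact evaluations. The theorem does not cover classes with small third derivatives or with $L^\natural$-convexity.

(iii) The leading constant of $\Gamma_n$ remains open when $\kappa$ stays bounded and when $\kappa$ has order at least $d/\ln n$. In those regimes, Theorem 3.1(ii) determines only the order.
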